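# Online Resource Allocation with Arbitrary Advice: Spend-or-Save Is the Only Obstruction for One Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which combinations of non-stationary demand and online advice permit sublinear regret in online resource allocation. Known positive results require a particular kind of advice, such as an accurate forecast of total demand or a good spending plan. The standard negative results exhibit a *spend-or-save dilemma*: two scenarios that begin identically and call for different spending. We prove that with one budget there is no other obstruction. Take any class of inputs, with advice of any form, and let $V$ bound the optimal reward. If every pair of scenarios can be served with regret $\Delta$, then the minimax regret of the whole class is at most $43\sqrt{\Delta V}$. A bid-price algorithm achieves this rate, and the square root is optimal. With two budgets no fixed number of scenarios suffices: certifying regret $\varepsilon T$ over horizon $T$ takes $\exp(\Theta(\varepsilon^{-2}))$ scenarios in the worst case. Both characterizations of sublinear regret extend to bandit feedback with time-varying demand volumes. We also derive consequences for arbitrarily correlated random demand and for fixed sets of products.

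## 1 Introduction

In online resource allocation, a decision maker (DM) serves a stream of requests from fixed budgets and is compared with the best allocation in hindsight. Revenue management (Talluri and van Ryzin, 1998) and budgeted advertising (Balseiro and Gur, 2019) are standard applications. Stationary demand permits sublinear regret even under bandit feedback (Badanidiyuru et al., 2013), while arbitrary demand does not. Demand in practice lies between these extremes, and the DM usually has forecasts of it.

Lyu and Cheung (2023) study one such intermediate model. Stationary outcomes are scaled by arbitrary demand volumes, and the DM receives an updated prediction of the total volume at every step. They show that accurate predictions restore sublinear regret. They nearly match this guarantee with a lower bound whose advice-dependent part uses only two demand sequences. Like the linear lower bounds of Immorlica et al. (2019) and Liu et al. (2022), it is a spend-or-save dilemma. The sequences agree for a while, one rewards early spending, and the other punishes it.

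Lyu and Cheung set out to identify the conditions on advice under which regret is sublinear. We take up that question for arbitrary demand and arbitrary advice. Their matching bounds suggest a candidate answer. *Is spend-or-save the only thing that advice has to rule out?*

There is reason to doubt it. A policy for two scenarios knows the entire future as soon as they differ, so pairs usually say little about an online problem. Any two bit sequences can be predicted with one mistake, although the class of all bit sequences cannot be predicted at all. Nevertheless, the answer is yes for one budget. For two budgets it is no, and we determine how many scenarios are needed in place of two.

### 1.1 Main Contributions

**Model.** We describe demand and advice together by an arbitrary class $\mathcal C$ of scenarios. We compare its minimax regret $\mathrm{Reg}(\mathcal C)$ with $\mathrm{Reg}_k(\mathcal C)$, the largest minimax regret of a subclass with at most $k$ members. The quantity $\mathrm{Reg}_2$ is the size of the worst spend-or-save dilemma.

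**Algorithms and Analysis.** For one resource, our main result (Theorem 4) is
$$\mathrm{Reg}_2\le \mathrm{Reg}\le 43\sqrt{V\,\mathrm{Reg}_2}.$$
It requires no stationarity, independence or non-degeneracy, and its constant does not depend on the horizon or budget. For any fixed number of resources with budgets proportional to $T$, we prove $\mathrm{Reg}\le\mathrm{Reg}_k+O(T/\sqrt{\log k})$ (Theorem 5). Both results lead to necessary and sufficient conditions for sublinear regret under bandit feedback (Theorem 6).

**Impossibility Results.** Both bounds have the optimal order. With one resource, the square root remains necessary if pairs are replaced by $k$-tuples for any fixed $k$ (Theorem 1). With two resources, a class can have regret $\Omega(T/\sqrt{\log k})$ although every $k$ of its scenarios can be served with *zero* regret (Theorem 2).

**Two Specific Examples.** For one resource and arbitrarily correlated random demand, sublinear regret is equivalent to the solvability of separate scalar prediction problems with a convex loss (Theorem 7). For a fixed set of products, with one resource or with generic rewards, a bounded number of scenarios determines the regret up to a constant factor (Theorem 8).

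### 1.2 Literature Review

**Non-stationary allocation with advice:** Liu et al. (2022) obtain sublinear regret when non-stationarity is limited, and Lyu and Cheung (2023) obtain it when total demand is predicted well. Stradi et al. (2025) compete with policies that follow a given spending plan. Balseiro et al. (2022) and Banerjee and Freund (2025) study information about the horizon. Each of these works fixes a type of input or advice.

**Learnable benchmarks:** The closest characterizations are those of Braverman et al. (2025, 2026). They leave rewards unrestricted and determine the regret against experts whose cumulative spending stays near a common pattern. We keep the hindsight optimum as the benchmark and characterize the classes of inputs on which it can be approached. To our knowledge, the sufficiency of two scenarios has not been shown before.

**Robust allocation:** Lan et al. (2008) reduce single-resource booking with interval demand information to finitely many extreme sequences. Golrezaei et al. (2023) treat convex sets of demand vectors. In preemptive scheduling, Ebenlendr and Sgall (2011) give one algorithm for arbitrary restrictions on the input. For a known correlated process, Cetin et al. (2025) approximate the best online packing policy with a horizon-independent number of simulations. Their question concerns computation, whereas ours concerns the size of a subclass that forces regret.

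**Techniques:** Donoho and Liu (1991) study the tightness of two-point bounds in statistics, and Calafiore and Campi (2005) use Helly's theorem for static uncertain programs. We also use the halving algorithm (Littlestone, 1988), approachability (Blackwell, 1956), and control with a guide (Krasovskii and Subbotin, 1988).

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. Sums of sets are Minkowski sums, and $U-Z=\{u-z:u\in U,z\in Z\}$.

## 2 Model

There are $T$ steps and $d$ resources, each with budget $B=bT$, where $0<b\le1$. A *scenario* is a sequence
$$\sigma=((X_t,h_t))_{t\in[T]}.$$
The *menu* $X_t\subseteq[0,1]^{1+d}$ is a compact convex set of reward–consumption pairs $(r,c)$ containing $0$. Convexity means that fractional decisions are allowed. The *advice* $h_t$ belongs to an arbitrary set. The DM knows a class $\mathcal C$ that contains the true scenario.

**Dynamics.** At step $t$ the DM sees $(X_t,h_t)$ and chooses $(r_t,c_t)\in X_t$. A sequence of such choices is a *plan*. It is feasible if $\sum_tc_t\le B\mathbf 1$. A *policy* produces a feasible plan whose $t$-th decision depends only on the prefix $\sigma_{\le t}$. By convexity, a randomized policy can be replaced by its mean.

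**On the advice.** Assumptions on advice quality are expressed through $\mathcal C$. For example, $h_t$ may predict total demand, with $\mathcal C$ consisting of the scenarios in which its error is at most $\epsilon_t$. Interval forecasts, price forecasts, spending plans and the absence of advice are covered in the same way.

**Regret.** Let $\mathrm{OPT}(\sigma)$ be the largest reward of a feasible plan, and let $V>0$ be an upper bound on $\mathrm{OPT}$ over $\mathcal C$. One may always take $V=T$. Define
$$\mathrm{Reg}(\mathcal C)=\inf_{\text{policies}}\ \sup_{\sigma\in\mathcal C}\Big(\mathrm{OPT}(\sigma)-\sum_tr_t\Big),\qquad \mathrm{Reg}_k(\mathcal C)=\sup_{\mathcal S\subseteq\mathcal C,\ 1\le|\mathcal S|\le k}\mathrm{Reg}(\mathcal S).$$
In $\mathrm{Reg}_k$, each subclass may use its own policy. Hence $\mathrm{Reg}_k\le\mathrm{Reg}$.

**Checkpoints.** Let $d=1$ and $0\le t<T$. Write $P_t(y)$ for the best reward from steps $1,\dots,t$ using at most $y$ units. Write $F_t(y)$ for the same quantity over the remaining steps. The loss of a *checkpoint* $y\in[0,B]$ is
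$$\ell_t^\sigma(y)=\mathrm{OPT}(\sigma)-P_t(y)-F_t(B-y)\ \ge0 .$$
It is what a clairvoyant loses by having to divide the budget as $(y,B-y)$ at the single time $t$.

**Lemma 1.** *For $d=1$, each $\ell_t^\sigma$ is convex, and*
$$\mathrm{Reg}_2(\mathcal C)=\sup_{\substack{0\le t<T,\ \sigma,\sigma'\in\mathcal C\\ \sigma_{\le t}=\sigma'_{\le t}}}\ \min_{y\in[0,B]}\max\{\ell_t^\sigma(y),\ell_t^{\sigma'}(y)\}.\tag{1}$$
*There are checkpoints $\hat y_t$, depending only on $\sigma_{\le t}$, such that $\hat y_0=0$ and $\ell_t^\sigma(\hat y_t)\le\mathrm{Reg}_2(\mathcal C)$ for all $t$ and all $\sigma\in\mathcal C$.*

Lemma 1 is proved in Appendix A. Formula (1) gives the precise meaning of a spend-or-save dilemma.

**Bandit feedback.** We also consider $m$ customer segments and $K$ actions, one of which is null and always has outcome $0$. An *instance* $I$ consists of a sequence $(j_t,q_t,h_t)_{t\in[T]}$, with $j_t\in[m]$ and $q_t\in[0,1]$, and laws $P_{ja}$ on $[0,1]^{1+d}$ with means $\theta_{ja}$.

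At step $t$, the DM sees $(j_t,h_t)$ and chooses an action $A_t$. The DM then observes the volume $q_t$ and an independent sample $(R_t,C_t)\sim P_{j_tA_t}$, earns $q_tR_t$, and consumes $q_tC_t$. If a budget is exceeded, that step's reward is forfeited and only null actions remain available.

The benchmark $\mathrm{OPT}(I)$ is the optimum for the menus $q_t\,\mathrm{conv}_a\{\theta_{j_ta}\}$. For a class $\mathcal I$ of instances, we define $\mathrm{Reg}$ and $\mathrm{Reg}_k$ using the expected rewards of randomized bandit policies. After rescaling volumes, $m=1$ gives the model of Lyu and Cheung with time-invariant outcome laws, together with their LP benchmark.

## 3 Impossibility Results: Regret Lower Bounds

We first show what small subclasses cannot reveal. With one resource, a square-root loss is unavoidable.

**Theorem 1.** *For all positive integers $n,g$, there is a class with $d=1$, $T=5ng$ and $B=V=2ng$ such that*
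$$\mathrm{Reg}\ge\frac{V}{32n},\qquad \mathrm{Reg}_k\le\frac{V\log_2k}{8n^2}\quad\text{for every }k\ge2.$$

With two resources, small subclasses can miss linear regret altogether.

**Theorem 2.** *For all positive integers $n,g$, there is a class of accept/reject requests with $d=2$, $T=4gn^2$ and $b=1/4$ such that*
$$\mathrm{Reg}\ge\frac{T}{64n},\qquad \mathrm{Reg}_k=0\quad\text{for every }k\le2^{n^2/2048}.$$

Our algorithm takes a bound on the checkpoint loss as an input. Unlike the prediction error in Lyu and Cheung (2023), this quantity cannot be adapted to.

**Lemma 2.** *Let $d=1$, $T=3g$, $B=2g$ and $0<\rho\le g/16$. Suppose a policy that receives checkpoints has regret at most $\rho$ whenever they all have zero loss. Then it has regret at least $g/8$ on some scenario whose checkpoints all have loss at most $4\rho$.*

These three results are proved in Appendix B.

## 4 Algorithm and Analysis

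Lemma 1 supplies a good checkpoint for each time separately, but the checkpoints need not form a spending plan. They can jump and decrease, and different checkpoints can be justified by conflicting decisions about the same past requests. Chasing them can therefore lose reward repeatedly. The Checkpoint Bid Price algorithm (CBP) turns them into one policy.

### 4.1 Details on CBP

Let $d=1$, and choose units in which $B=V=1$. For each price $u\ge0$, fix a maximizer $(r_s(u),c_s(u))$ of $r-uc$ over $X_s$. Let
$$N_t(u)=\sum_{s\le t}c_s(u)$$
be the amount that price $u$ would have spent by time $t$.

**Algorithm 1: Checkpoint Bid Price (CBP)**

*Input:* $\Delta>0$ and $\delta\in(0,1)$. Set $a=0$, $w=1$, $y_0=\hat y_0=0$ and $\zeta=38\Delta/\delta$.

For $t=0,\dots,T-1$:

1. Receive $\hat y_t$.
2. While $w>\delta$ and some $s\le t$ satisfies $|N_s(a+w/2)-\hat y_s|>4\Delta/w$:
   - if $N_s(a+w/2)>\hat y_s$, set $a\leftarrow a+w/4$;
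   - in either case, then set $w\leftarrow3w/4$.
3. Choose a price.
   - *Search.* If $w>\delta$, set $u=a+w/2$.
   - *Tracking.* If $w\le\delta$, set $u=(a-\delta)^+$ when $y_t\le\hat y_t$, and $u=a+2\delta$ otherwise.
4. In step $t+1$, play $(r_{t+1}(u),c_{t+1}(u))/(1+\zeta)$, or play $0$ if this would exceed the budget. Set $y_{t+1}=y_t+c_{t+1}(u)$.

### 4.2 Performance Guarantees of CBP

We state the guarantees in the original units.

**Theorem 3.** *Let $d=1$. Suppose that no decision consumes more than $\kappa$, that $\Delta\ge\kappa V/B$, and that $\ell_t^\sigma(\hat y_t)\le\Delta$ for all $t$. Then the regret of CBP on $\sigma$ is at most*
$$92\Delta/\delta+5\delta V.$$
*For $\delta=4\sqrt{\Delta/V}$ this equals $43\sqrt{\Delta V}$. If that value of $\delta$ is at least $1$, every policy satisfies the latter bound.*

Together with Lemma 1, this gives the main result.

**Theorem 4 (two scenarios suffice).** *For every class $\mathcal C$ with one resource,*
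$$\mathrm{Reg}_2(\mathcal C)\le\mathrm{Reg}(\mathcal C)\le43\sqrt{V\,\mathrm{Reg}_2(\mathcal C)}.$$
*In particular, a sequence of classes admits regret $o(T)$ if and only if the quantity (1) is $o(T)$.*

Both theorems are proved in Appendix C, and Theorem 1 shows that the upper bound is tight up to a constant. Thus every linear lower bound for one resource, however elaborate its adversary, can be replaced by a linear lower bound that uses two of its scenarios.

The criterion does not require predictable total demand. In the class of Theorem 1, the total number of requests can remain uncertain by $T/10$ for a constant fraction of the horizon, yet Theorem 4 gives regret $O(T/n)$.

### 4.3 Proof Sketch of Theorem 3

Let $\mu$ be an optimal dual price in hindsight. If a trial price would have spent much more or much less than a good checkpoint, duality tells us approximately on which side of it $\mu$ lies. Otherwise the trial price has itself been nearly optimal. The search therefore loses $O(\Delta)$ per trial price, and its deviations from the checkpoints form a geometric sum.

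Once $\mu$ is known within $\delta$, switching between the two tracking prices costs only $O(\delta)$ per unit of resource. It remains to control total spending. After the last time the DM is near or below its checkpoint, it always uses a price of at least $\mu+\delta$. That *single* checkpoint bounds all remaining consumption at this price. The same argument bounds underspending, so consistency between checkpoints is never needed.

### 4.4 Several Resources and Bandit Feedback

For several resources, the number of scenarios needed is still independent of the horizon.

**Theorem 5.** *For every class $\mathcal C$, every positive integer $n$, and $k=(d+2)^n$,*
$$\mathrm{Reg}(\mathcal C)\le\mathrm{Reg}_k(\mathcal C)+\frac{6T}{b}\sqrt{\frac{\ln(d+1)}{n}}.$$

Theorem 5 is proved in Appendix D. For fixed $d\ge2$ and $b=1/4$, Theorems 2 and 5 give
$$\sup_{T,\,\mathcal C}\ \frac{\mathrm{Reg}(\mathcal C)-\mathrm{Reg}_k(\mathcal C)}{T}=\Theta\Big(\frac1{\sqrt{\log k}}\Big).$$

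Call a class of bandit instances *$\beta$-regular* if any two members satisfy
$$\mathrm{KL}(P_{ja}\|P'_{ja})\le\beta\|\theta_{ja}-\theta'_{ja}\|_\infty^2\quad\text{for all }j,a.$$
This holds, for example, when non-null outcomes have independent Bernoulli coordinates with means bounded away from $0$ and $1$. It places no restriction on arrivals, volumes or advice.

**Theorem 6.** *Fix $d,m,K,b,\beta$, and let $\mathcal I_T$ be a $\beta$-regular class for each horizon $T$.*

*(a) If $d=1$, then $\mathrm{Reg}(\mathcal I_T)=o(T)$ if and only if $\mathrm{Reg}_2(\mathcal I_T)=o(T)$.*

*(b) For every $d$, $\mathrm{Reg}(\mathcal I_T)=o(T)$ if and only if $\mathrm{Reg}_k(\mathcal I_T)=o(T)$ for every fixed $k$.*

Theorem 6 is proved in Appendix E. Both sides of each equivalence refer to bandit policies, so the criterion accounts for uncertainty about outcomes as well as about demand.

## 5 Two Specific Demand Models

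The results of this section are proved in Appendix F.

### 5.1 Random Demand with Arbitrary Correlations

Let $d=1$, and let $\mathcal P$ be any family of distributions on a countable set of scenarios. Write $\mathrm{Reg}(\mathcal P)$ for the minimax expected regret, and put
$$L=\max_{0\le t<T}\ \inf_{\hat y}\ \sup_{P\in\mathcal P}\mathbb E_P\big[\ell_t^\sigma(\hat y(\sigma_{\le t}))\big].$$

**Theorem 7.** *For every $n\in[T]$,*
$$L\le\mathrm{Reg}(\mathcal P)\le\frac{61T}{\sqrt{nb}}+n^2L.$$
*For fixed $b$, sublinear regret is therefore possible if and only if $L=o(T)$.*

Lyu and Cheung raise the question of how to tailor a prediction oracle to allocation. Theorem 7 gives an answer for one budget: predict one number at each time, under the checkpoint loss. This loss is convex and can be computed from a completed demand path without reference to any policy. Predictors that minimize it separately at each time yield sublinear regret whenever any method does.

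### 5.2 A Fixed Set of Products

Fix known outcomes $(r_{ja},c_{ja})\in[0,1]^{1+d}$ for $m$ segments and $K$ actions, including the null action. Consider classes whose menus are $q_t\,\mathrm{conv}_a\{(r_{j_ta},c_{j_ta})\}$, with $(j_t,q_t)$ seen before the decision.

**Theorem 8.** *The following bounds hold for all such classes, with $C$ depending only on the outcomes and on $b$.*

*(a) If $d=1$, then $\mathrm{Reg}\le C\,\mathrm{Reg}_2$.*

*(b) For any $d$ and any consumption vectors, $\mathrm{Reg}\le C\,\mathrm{Reg}_K$ provided the non-null rewards lie outside a certain finite union of hyperplanes.*

Accept/reject network revenue management has $K=2$. With generic fares, two scenarios therefore determine its minimax regret up to a constant factor, for every form of advice. The classes of Theorem 2 use finitely many products for fixed $n$, so genericity cannot be dropped from (b).

## 6 Conclusion

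With one budget, advice permits sublinear regret exactly when it eliminates every spend-or-save dilemma of linear size. With several budgets, obstructions remain finite, but those of size $\varepsilon T$ can require $\exp(\Theta(\varepsilon^{-2}))$ scenarios.

Two questions remain open. The bandit characterization is qualitative: it does not improve the rates of Lyu and Cheung in their model, and we do not know the optimal relation between $\mathrm{Reg}$ and $\mathrm{Reg}_2$ under bandit feedback. Also, CBP needs only linear optimization over menus once checkpoints are given, but the cost of computing checkpoints depends on how the class is described.

## References

- A. Badanidiyuru, R. Kleinberg, A. Slivkins (2013). Bandits with knapsacks. *FOCS*.
- S. Balseiro, Y. Gur (2019). Learning in repeated auctions with budgets: Regret minimization and equilibrium. *Management Science*.
- S. Balseiro, C. Kroer, R. Kumar (2022). Online resource allocation under horizon uncertainty. arXiv:2206.13606.
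- S. Banerjee, D. Freund (2025). Good prophets know when the end is near. *Management Science*.
- D. Blackwell (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*.
- M. Braverman, J. Liu, J. Mao, J. Schneider, E. Xue (2025). A new benchmark for online learning with budget-balancing constraints. arXiv:2503.14796.
- M. Braverman, J. Liu, J. Mao, J. Schneider, E. Xue (2026). Optimally pacing budget spending and learning. arXiv:2610.11074.
- G. Calafiore, M. Campi (2005). Uncertain convex programs: Randomized solutions and confidence levels. *Mathematical Programming*.
- S. Cetin, Y. Chen, D. Goldberg (2025). Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.
- D. Donoho, R. Liu (1991). Geometrizing rates of convergence, II. *Annals of Statistics*.
- T. Ebenlendr, J. Sgall (2011). Semi-online preemptive scheduling: One algorithm for all variants. *Theory of Computing Systems*.
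- N. Golrezaei, P. Jaillet, Z. Zhou (2023). Online resource allocation with convex-set machine-learned advice. Preprint.
- N. Immorlica, K. Sankararaman, R. Schapire, A. Slivkins (2019). Adversarial bandits with knapsacks. *FOCS*.
- N. Krasovskii, A. Subbotin (1988). *Game-Theoretical Control Problems*. Springer.
- Y. Lan, H. Gao, M. Ball, I. Karaesmen (2008). Revenue management with limited demand information. *Management Science*.
- N. Littlestone (1988). Learning quickly when irrelevant attributes abound. *Machine Learning*.
- S. Liu, J. Jiang, X. Li (2022). Non-stationary bandits with knapsacks. *NeurIPS*.
- L. Lyu, W. C. Cheung (2023). Online resource allocation: Bandits feedback and advice on time-varying demands. arXiv:2302.04182.
- R. T. Rockafellar (1969). The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*.
- F. Stradi, M. Castiglioni, A. Marchesi, N. Gatti, C. Kroer (2025). No-regret learning under adversarial resource constraints: A spending plan is all you need! arXiv:2506.13244.
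- K. Talluri, G. van Ryzin (1998). An analysis of bid-price controls for network revenue management. *Management Science*.
- A. Vera, S. Banerjee (2021). The Bayesian prophet: A low-regret framework for online decision making. *Management Science*.

## Appendix A. Proof for Section 2

### A.1 Proof for Lemma 1

The functions $P_t$ and $F_t$ are concave by convexity of the menus, and upper semicontinuous by compactness. Hence $\ell_t^\sigma$ is convex, its nonempty sublevel sets are compact intervals, and the minimum in (1) is attained.

A policy that spends $y$ in the first $t$ steps has regret at least $\ell_t^\sigma(y)$. It spends the same amount on two scenarios with a common prefix of length $t$. This proves "$\ge$" in (1).

Conversely, let $t$ be the length of the longest common prefix of two distinct scenarios. For any $y$, follow a plan attaining $P_t(y)$. Step $t+1$ identifies the scenario, after which we follow a plan attaining $F_t(B-y)$. This proves "$\le$".

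Finally, fix a prefix of length $t$. By (1), the intervals $\{y:\ell_t^\sigma(y)\le\mathrm{Reg}_2\}$, over all $\sigma\in\mathcal C$ extending it, intersect pairwise. The supremum $\hat y_t$ of their left endpoints lies in all of them. Since $\ell_0^\sigma(0)=0$, we have $\hat y_0=0$. ∎

### A.2 Two Operations Used Below

*Scaling.* If a plan consumes at most $B+z$ of each resource, multiplying its decisions by $B/(B+z)$ makes it feasible and loses at most $zT/B=z/b$ reward. This can be done online when $z$ is known in advance.

*Merging.* For $n\le T$, divide the horizon into $n$ consecutive blocks of length at most $2T/n$. The merged scenario has one step per block. Its menu is the sum of the block's menus, and its advice is the block's entire content. A linear function is maximized over a merged menu by maximizing it at each original step.

Lemma 1, Theorem 3 and Lemma 3 below do not use the bound $X_t\subseteq[0,1]^{1+d}$, so they apply to merged scenarios.

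## Appendix B. Proofs for Section 3

A *request of value $v$* is the menu $\{x(v,1):0\le x\le1\}$. Scenarios are padded to length $T$ with the menu $\{0\}$.

### B.1 Proof for Theorem 1

Put $\eta=1/(4n)$. A scenario is specified by $j\in[n]$ and bits $\xi_1,\dots,\xi_j\in\{0,1\}$. It begins with $j$ cycles. Cycle $i$ has $g$ requests of value $1/2$, then $g$ of value $1/2+\eta$, then $g$ of value $1/2-\eta$. The advice equals $\xi_i$ during the last $2g$ steps of cycle $i$ and is blank elsewhere. After the cycles come $B-Y_j$ requests of value $1$, where
$$Y_j=g\sum_{i\le j}(1+\xi_i)\le B.$$

The optimum accepts all values above $1/2$ and fills the budget with value $1/2$. For a given policy, let $y_i$ be its spending after cycle $i$, and put $e_i=y_i-Y_i$ and $e_0=0$. Let $w_i$ be the rejected mass of value $1/2+\eta$ plus the accepted mass of value $1/2-\eta$ in cycle $i$. If the policy accepts mass $z$ of value $1$, its regret is
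$$\eta\sum_{i\le j}w_i+\tfrac12(B-y_j-z)+\tfrac12(B-Y_j-z)\ \ge\ \eta\sum_{i\le j}w_i+\tfrac12|e_j|.\tag{2}$$
The inequality holds because both parentheses are nonnegative.

**The whole class.** Suppose the policy accepts mass $a_i$ of value $1/2$ in cycle $i$. Choose $\xi_i$ so that $|a_i-g\xi_i|\ge g/2$. Then $w_i\ge g/2-|e_i-e_{i-1}|$. If $|e_j|\ge g/8$ for some $j$, end the cycles there, and (2) is at least $g/16$. Otherwise $w_i\ge g/4$ in all $n$ cycles, and (2) is again at least $g/16$. This equals $V/(32n)$.

**A subclass of size $k$.** At the start of cycle $i$, predict $\xi_i$ by majority among the scenarios consistent with the observations. Accept $g$ times the predicted bit of value $1/2$. If the prediction is right, accept the higher of the other two values and reject the lower. If it is wrong, accept both or reject both, so that $e_i=0$. Accept all requests of value $1$.

Each mistake costs $\eta g$ and at least halves the number of consistent scenarios. The regret is at most $\eta g\log_2k=V\log_2k/(8n^2)$. ∎

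### B.2 Proof for Theorem 2

Here a request with vector $v\in[0,1]^2$ may be accepted in any fraction $x\in[0,1]$. It then consumes $xv$ and earns the amount consumed of resource 2. The budgets are $B=gn^2$, and there is no advice.

For signs $\xi_i\in\{-1,1\}$, put $S_i=\sum_{j\le i}\xi_j$. Let $\tau$ be the first $i$ with $|S_i|=n$ or $i=n^2$. For $i\le\tau+1$, define
$$\theta_i=\tfrac12(1-S_{i-1}/n)\in[0,1],\qquad v_i=(1,\theta_i),$$
and write $\theta=\theta_{\tau+1}$. The scenario begins with $\tau$ stages, and stage $i$ has $g$ requests with vector $v_i$. Put
$$\phi(y)=B-y_2-\theta(B-y_1),\qquad y^\circ=\frac g2\sum_{i\le\tau}(1+\xi_i)v_i,\qquad H=\phi(y^\circ)+\frac{gn}{16}.$$
Every consumption vector $y$ reachable in these stages satisfies $0\le y_2\le y_1\le B$. Thus $0\le\phi(y)\le B$ and $0\le H\le2B$.

The scenario ends with $B$ requests with vector $(1,\theta)$, followed by $2B$ requests with vector $(0,H/(2B))$. The sign $\xi_i$ is revealed by the first request after stage $i$.

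If the stages consume $y$, the total reward is at most
$$\min\{B,\ y_2+\theta(B-y_1)+H\}.$$
This is attained by filling resource 1 with $(1,\theta)$ and then using the last requests. Taking $y=y^\circ$ shows that $\mathrm{OPT}=B$. The least regret achievable from $y$ is therefore
$$\big(\phi(y)-\phi(y^\circ)-gn/16\big)^+.\tag{3}$$

Write the mass accepted in stage $i$ as $g(1+x_i)/2$, with $x_i\in[-1,1]$, and put $W_i=\sum_{j\le i}(x_j-\xi_j)v_j$. Then
$$\phi(y)-\phi(y^\circ)=\frac g2\langle(\theta,-1),W_\tau\rangle=\frac g{4n}\sum_{i\le\tau}(\xi_i-x_i)(S_\tau-S_{i-1}).\tag{4}$$

**The whole class.** Draw independent uniform signs. The event $\{i\le\tau\}$ and the decision $x_i$ depend only on $\xi_1,\dots,\xi_{i-1}$. On that event, $\mathbb E[S_\tau\mid\xi_1,\dots,\xi_i]=S_i$. Hence the last sum in (4) has expectation $\mathbb E\tau$.

We have $\mathbb E\tau=\mathbb ES_\tau^2\ge n^2\Pr(\tau<n^2)$ and also $\mathbb E\tau\ge n^2\Pr(\tau=n^2)$. Thus $\mathbb E\tau\ge n^2/2$. By (3), the expected regret is at least $gn/8-gn/16=T/(64n)$.

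**A subclass of size $k$.** In stage $i$, compute $p=\langle W_{i-1},v_i\rangle$. Note that $\|v_i\|_2^2\le2$.

- If $|p|\ge2$, choose $x_i=-\mathrm{sign}(p)$. Then $\|W\|_2^2$ either stays fixed or changes by $-4|p|+4\|v_i\|_2^2\le0$.
- If $|p|<2$, choose the majority value of $\xi_i$ among the consistent scenarios. A correct prediction leaves $W$ fixed. A mistake increases $\|W\|_2^2$ by at most $16$ and at least halves their number.

Consequently $\|W_\tau\|_2^2\le16\log_2k$, so (4) is at most $g\sqrt{8\log_2k}$. This is at most $gn/16$ when $\log_2k\le n^2/2048$. The first request after the stages identifies the scenario, and (3) gives zero regret. ∎

### B.3 Proof for Lemma 2

Put $\eta=4\rho/g\le1/4$. Consider three scenarios, each with three groups of $g$ requests, whose values are
$$(\tfrac12,0,0),\qquad(\tfrac12,\tfrac12+\eta,\tfrac12),\qquad(\tfrac12,\tfrac12+\eta,1).$$
Give the checkpoints $\hat y_t=\min\{t,g\}$ for $t\le2g$, and zero-loss checkpoints afterwards. All losses are zero in the first two scenarios and at most $\eta g=4\rho$ in the third.

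The first scenario forces the policy to accept at least $g-2\rho$ of the first group. The second forces it to accept at least $g-\rho/\eta=3g/4$ of the second group. In the third scenario it therefore has at most $g/2$ units left for value $1$. Its regret there is at least $(1/2-\eta)g/2\ge g/8$. ∎

## Appendix C. Proofs for Theorems 3 and 4

### C.1 Proof for Theorem 3

Normalize $B=V=1$, so that $\kappa\le\Delta$.

**Duality.** Let $g_s(u)=\max_{(r,c)\in X_s}(r-uc)\ge0$. The zero plan is strictly feasible, so some $\mu\ge0$ satisfies
$$\mathrm{OPT}=\mu+\sum_sg_s(\mu).$$
In particular $\mu\le1$. An optimal plan $(r_s^*,c_s^*)$ maximizes $r-\mu c$ at every step. Define
$$D_s(u)=g_s(\mu)-r_s(u)+\mu c_s(u).$$
Optimality at the prices $\mu$ and $u$ gives
$$0\le D_s(u)\le(\mu-u)(c_s(u)-c_s^*).\tag{5}$$
The same comparison for any two prices shows that $c_s(u)$ is nonincreasing in $u$.

For every $u\ge0$, we have $P_t(y)\le uy+\sum_{s\le t}g_s(u)$, and the analogous bound holds for $F_t$. Apply one of these bounds at $u$ and the other at $\mu$. Since $g_s(\mu)-g_s(u)=D_s(u)-(\mu-u)c_s(u)$ and $\ell_t^\sigma(\hat y_t)\le\Delta$, we obtain
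$$\sum_{s\le t}D_s(u)+(\mu-u)\big(\hat y_t-N_t(u)\big)\le\Delta,\tag{6}$$
$$(\mu-u)\Big(1-\hat y_t-\sum_{s>t}c_s(u)\Big)\le\Delta.\tag{7}$$

**The interval $[a,a+w]$ contains $\mu$.** This holds initially. Put $\nu=a+w/2$. If $N_s(\nu)-\hat y_s>4\Delta/w$, then (6) gives $\mu>\nu-w/4$. If $\hat y_s-N_s(\nu)>4\Delta/w$, it gives $\mu<\nu+w/4$. Line 2 therefore preserves the invariant.

**Search.** The search iterations form an initial segment containing $t=0$. Divide them into phases of constant width. Phase $i$ has width $w_i$, price $\nu_i$ and last iteration $t_i$. The widths are distinct powers of $3/4$ exceeding $\delta$, so
$$\sum_i1/w_i\le4/\delta.$$
In particular, there are at most $4/\delta$ phases. The exit condition of Line 2 gives
$$|N_s(\nu_i)-\hat y_s|\le4\Delta/w_i\qquad\text{for all }s\le t_i.\tag{8}$$

In the first phase, $y_t=N_t(\nu_1)$. For an iteration $t$ in a later phase $i$, the quantities $y_t-y_{t_{i-1}}$ and $N_t(\nu_i)-N_{t_{i-1}}(\nu_i)$ differ only through step $t_{i-1}+1$. Hence (8) yields
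$$|y_t-\hat y_t|\le|y_{t_{i-1}}-\hat y_{t_{i-1}}|+8\Delta/w_i+\kappa.$$
Since $\kappa\le\Delta/w_i$, summing over phases gives
$$|y_t-\hat y_t|\le E:=36\Delta/\delta\qquad\text{at every search iteration.}\tag{9}$$

By (6) and (8),
$$\sum_{s\le t_i}D_s(\nu_i)\le\Delta+(w_i/2)(4\Delta/w_i)=3\Delta.$$
The last step played in phase $i$ is $t_i+1$, and (5) bounds its contribution by $\kappa\le\Delta$. The search steps thus contribute at most $16\Delta/\delta$ to the sum of the $D_s$.

**Tracking.** Both tracking prices are within $2\delta$ of $\mu$. Let $u_s$ be the price used in step $s$. By (5) and $\sum_sc_s^*\le1$,
$$\sum_{s=1}^TD_s(u_s)\le16\Delta/\delta+2\delta(y_T+1).\tag{10}$$

**Total spending.** Let $\tau$ be the last iteration with $y_\tau\le\hat y_\tau+E$. By (9), every later iteration is a tracking iteration and uses the price $a+2\delta\ge\mu+\delta$. Monotonicity and (7) give
$$y_T\le y_\tau+\kappa+\sum_{s>\tau}c_s(\mu+\delta)\le1+E+\kappa+\Delta/\delta\le1+\zeta.$$
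So the budget safeguard in Line 4 is never used.

Suppose $\mu\ge\delta$, and let $\tau'$ be the last iteration with $y_{\tau'}\ge\hat y_{\tau'}-E$. Every later iteration uses $(a-\delta)^+\le\mu-\delta$. Thus
$$y_T\ge y_{\tau'}-\kappa+\sum_{s>\tau'}c_s(\mu-\delta)\ge1-\zeta.$$
Hence $\mu(1-y_T)\le\zeta$ when $\mu\ge\delta$. Otherwise $\mu(1-y_T)\le\mu<\delta$.

**Regret.** The unscaled reward equals $\mathrm{OPT}-\mu(1-y_T)-\sum_sD_s(u_s)$. By (10) and $y_T+1\le2(1+\zeta)$, the regret is
$$\frac{\zeta\,\mathrm{OPT}+\mu(1-y_T)+\sum_sD_s(u_s)}{1+\zeta}\le2\zeta+\delta+\frac{16\Delta}\delta+4\delta=\frac{92\Delta}\delta+5\delta.\qquad∎$$

### C.2 Proof for Theorem 4

Replace every step $(X_t,h_t)$ by $n$ copies of $(X_t/n,h_t)$, keeping the budget $B$. A decision can be divided into $n$ equal parts. Conversely, all $n$ copies are known at step $t$, and decisions for them sum to a point of $X_t$. Thus $\mathrm{OPT}$, $\mathrm{Reg}$ and $\mathrm{Reg}_2$ are unchanged, and we may take $\kappa=1/n$.

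Apply Theorem 3 to the checkpoints of Lemma 1, with $\Delta=\max\{\mathrm{Reg}_2,V/(nB)\}$. Letting $n\to\infty$ proves the upper bound. The lower bound is immediate. ∎

## Appendix D. Proof for Theorem 5

**Lemma 3.** *Every class of $n$-step scenarios satisfies $\mathrm{Reg}=\mathrm{Reg}_k$ for $k=(d+2)^n$.*

*Proof.* Fix $\rho>\mathrm{Reg}_k$. For a nonempty set $\mathcal S$ of scenarios agreeing on the first $i$ steps, define $U_i(\mathcal S)\subseteq\mathbb R^{1+d}$ by
$$U_n(\{\sigma\})=\{(r,c):r\ge\mathrm{OPT}(\sigma)-\rho,\ c\le B\mathbf 1\},\qquad U_i(\mathcal S)=\bigcap_v\big(U_{i+1}(\mathcal S_v)-X_v\big).$$
Here $v$ ranges over the possible contents of step $i+1$, $X_v$ is its menu, and $\mathcal S_v$ consists of the members with that content. Thus $U_i(\mathcal S)$ is the set of cumulative outcomes from which one can guarantee feasibility and regret at most $\rho$. By induction it is closed and convex, and it shrinks as $\mathcal S$ grows.

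We claim that $U_i(\mathcal S)$ is the intersection of the sets $U_i(\mathcal S')$ over nonempty $\mathcal S'\subseteq\mathcal S$ of size at most $(d+2)^{n-i}$. This is clear for $i=n$.

For $i<n$, suppose $x\notin U_i(\mathcal S)$. For some $v$, the compact convex set $x+X_v$ misses $U_{i+1}(\mathcal S_v)$. By the induction hypothesis and Helly's theorem in $\mathbb R^{1+d}$, it misses the intersection of at most $d+2$ sets $U_{i+1}(\mathcal S')$, each with $\mathcal S'\subseteq\mathcal S_v$ of size at most $(d+2)^{n-i-1}$. The union $\mathcal S''$ of these subclasses has the required size, and $x\notin U_i(\mathcal S'')$. This proves the claim.

Since $0\in U_0(\mathcal S')$ for every subclass of size at most $k$, the same holds for the whole class. ∎

**Lemma 4.** *Suppose the class merged into $n\le T$ blocks has a policy with regret at most $\rho$. Then the original class has a policy with regret at most*
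$$\rho+(6T/b)\sqrt{\ln(d+1)/n}.$$
*This policy plays a fixed fraction of a maximizer of a linear function, whose coefficients depend only on completed blocks.*

*Proof.* Call the merged policy the guide. Its decision for a block can be computed when that block ends. Over the completed blocks, let $e_0$ be the guide's reward minus our unscaled reward. For $i\in[d]$, let $e_i$ be our unscaled consumption of resource $i$ minus the guide's. Put
$$\Phi(e)=\frac1\eta\ln\sum_{i=0}^d\exp(\eta e_i),\qquad p=\nabla\Phi(e).$$
Throughout the next block, maximize $p_0r-\sum_{i\ge1}p_ic_i$.

The resulting change $f$ in $e$ satisfies $\langle p,f\rangle\le0$ and $\|f\|_\infty\le2T/n$. The Hessian of $\Phi$ satisfies $f^\top\nabla^2\Phi\,f\le\eta\|f\|_\infty^2$. So each block increases $\Phi$ by at most $2\eta T^2/n^2$. With the best choice of $\eta$, at the end
$$\max_ie_i\le\frac{\ln(d+1)}\eta+\frac{2\eta T^2}n=z,\qquad z:=2T\sqrt{\frac{2\ln(d+1)}n}.$$
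Scaling by $B/(B+z)$ gives a feasible policy with regret at most $\rho+z+z/b$, which implies the stated bound. ∎

Merging does not increase $\mathrm{Reg}_k$. Lemmas 3 and 4 therefore prove Theorem 5 when $n\le T$. When $n>T$, Lemma 3 applied to the original class suffices. ∎

## Appendix E. Proof for Theorem 6

Necessity is immediate. For sufficiency, fix $n>32/b$ and divide the horizon into $n$ blocks with endpoints $t_1<\dots<t_n=T$. Put $z=T^{2/3}$. Asymptotic notation refers to $T\to\infty$ with $n$ fixed, uniformly over instances.

### E.1 Exploration

Divide the arrivals of each segment into consecutive batches of size $nK$. Use the first $K$ arrivals of each batch to play every action once. This takes at most $T/n+mK$ steps. We regard these samples as drawn in advance, so they are defined even if a budget runs out.

Let $n_j(t)$ count the arrivals of segment $j$ by time $t$. Let $\hat\theta^t_{ja}$ be the mean of the samples from batches completed by then, or $0$ if there are none. We round it down to multiples of $1/T$, which avoids questions of measurability. There are $\lfloor n_j(t)/(nK)\rfloor$ samples, so
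$$n_j(t)\,\mathbb E\|\hat\theta^t_{ja}-\theta_{ja}\|_\infty^2=O(1).\tag{11}$$

Define the seminorm $\|x\|_t^2=\sum_{j,a}n_j(t)\|x_{ja}\|_\infty^2$. Consider estimate sequences with values in $[0,1]^{1+d}$ that assign $0$ to the null action. Call such a sequence *valid* for an instance if
$$\|\hat\theta^{t_i}-\theta\|_{t_i}^2\le\Lambda\ \text{ for all }i\in[n],\qquad \sum_t\max_a\|\hat\theta^{t-1}_{j_ta}-\theta_{j_ta}\|_\infty\le z.\tag{12}$$
By (11), the squared seminorms have expectation $O(1)$, and the last sum has expectation $O(\sqrt T)$. By Markov's inequality, there is a constant $\Lambda$, independent of $T$, for which the actual estimates are valid with probability at least $1-1/n-o(1)$.

### E.2 An Auxiliary Class

For each instance $I$ and each valid estimate sequence, form an $n$-step scenario $\tilde\sigma$. Its $i$-th menu is
$$\sum_{t\text{ in block }i}q_t\,\mathrm{conv}_a\{\hat\theta^{t-1}_{j_ta}\}.$$
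Its $i$-th advice lists $(j_t,q_t,h_t,\hat\theta^{t-1},\hat\theta^t)$ over that block. Let $\tilde{\mathcal C}$ be the class of these scenarios.

By (12), the same mixtures of actions give total mean outcomes in $I$ and $\tilde\sigma$ that differ by at most $z$ in each coordinate. Scaling then gives $|\mathrm{OPT}(\tilde\sigma)-\mathrm{OPT}(I)|\le z+z/b$.

**Lemma 5.** *For fixed $k$, if $\mathrm{Reg}_k(\mathcal I_T)=o(T)$, then $\mathrm{Reg}_k(\tilde{\mathcal C})=o(T)$.*

*Proof.* Take $k$ auxiliary scenarios, arising from instances $I_1,\dots,I_k$. Let $\pi$ be a bandit policy with regret $o(T)$ on these instances. Fix $\varepsilon>0$. Call an action sequence *good* for $I_l$ if its mean outcome $\sum_tq_t\theta_{j_tA_t}$ in that instance consumes at most $B+z$ of each resource and has reward $W\ge\mathrm{OPT}(I_l)-\varepsilon T$.

Let $\mathbb P_l$ be the law of the history of $\pi$ on $I_l$. Realized consumption is at most $B+1$, so Azuma's inequality shows that the consumption condition holds with probability $1-o(1)$. On that event, scaling gives $W\le\mathrm{OPT}(I_l)+z/b$. Also $W\le T$ and $\mathbb EW\ge\mathrm{OPT}(I_l)-o(T)$. Apply Markov's inequality to $\mathrm{OPT}(I_l)+z/b-W$ on that event. It follows that the actions are good with $\mathbb P_l$-probability $1-o(1)$.

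Now arrange the $k$ auxiliary scenarios in their prefix tree. At each node choose one scenario passing through it. Run $\pi$ down the tree with a common random seed. At a node of depth $i$, continue the parent's history through block $i$, drawing outcomes from the instance of the chosen scenario. Let $\mathbb Q_l$ be the law of the history along the path of scenario $l$.

On this path, the instance used in block $i$ shares both the arrival counts and the estimate $\hat\theta^{t_i}$ with $I_l$. By (12), their means differ by at most $2\sqrt\Lambda$ in $\|\cdot\|_{t_i}$. Regularity and the chain rule give
$$\mathrm{KL}(\mathbb Q_l\|\mathbb P_l)\le4n\beta\Lambda.$$
For any event $\mathcal E$, the data-processing inequality gives
$$\mathbb Q_l(\mathcal E)\ln\frac1{\mathbb P_l(\mathcal E)}\le\mathrm{KL}(\mathbb Q_l\|\mathbb P_l)+\ln2.$$
Hence the actions are also good with $\mathbb Q_l$-probability $1-o(1)$. For large $T$, a union bound provides a realization that is good on all $k$ paths.

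This realization assigns actions to the nodes of the tree, so it is a non-anticipating rule for the auxiliary scenarios. In each of them it consumes at most $B+2z$ and earns at least $\mathrm{OPT}(\tilde\sigma)-\varepsilon T-o(T)$. Scaling makes it feasible at a further cost of $o(T)$. Since $\varepsilon$ was arbitrary, the lemma follows. ∎

### E.3 The Bandit Policy

For part (a), Lemmas 5 and 1 give checkpoints for $\tilde{\mathcal C}$ with loss $o(T)$. Run CBP with $V=T$, $\kappa=2T/n$ and $\Delta=2T/(nb)$. For large $T$, its regret on $\tilde{\mathcal C}$ is at most $61T/\sqrt{nb}$.

For part (b), Lemmas 5 and 3 with $k=(d+2)^n$ give a policy for $\tilde{\mathcal C}$ with regret $o(T)$. Use it as the guide in Lemma 4.

In either case we obtain a rule with regret at most $CT/\sqrt n+o(T)$, where $C$ depends only on $b$ and $d$. The rule chooses a linear function from the completed blocks and plays a fixed fraction $\alpha$ of its maximizer. At step $t$, a maximizing action is determined by $\hat\theta^{t-1}$ and $j_t$, without knowledge of $q_t$.

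Outside exploration steps, play that action with probability $\alpha(1-2/(nb))$, and otherwise play the null action. Act arbitrarily if the completed blocks are not a prefix in $\tilde{\mathcal C}$.

Condition on exploration samples that give valid estimates, and first ignore the stopping rule. The outcomes of the other steps are then independent. Their mean consumption of each resource is at most
$$(1-2/(nb))(B+z)\le B-2T/n+z.$$
Exploration adds at most $T/n+mK$. By Hoeffding's inequality, a budget is exceeded with probability $o(1)$, so stopping costs $o(T)$ in expectation.

Exploration loses at most $T/n+mK$ reward, the extra thinning loses at most $2T/(nb)$, and estimation loses $o(T)$. Invalid estimates contribute at most $T/n+o(T)$. Therefore
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}(\mathcal I_T)}T\le\frac C{\sqrt n}+\frac4{nb}.$$
Letting $n\to\infty$ proves the theorem. ∎

## Appendix F. Proofs for the Two Specific Demand Models

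### F.1 Proof for Theorem 7

A policy's cumulative spending is a checkpoint whose loss is at most the policy's regret. This proves the lower bound.

For the upper bound, fix $L'>L$ and merge the horizon into $n$ blocks. At each interior block boundary, use a predictor with expected loss at most $L'$ under every $P\in\mathcal P$. Run CBP with $V=T$, $\kappa=2T/n$ and $\Delta=2T/(nb)$. Its price depends only on completed blocks, so it is a policy for the original problem.

By Markov's inequality, some checkpoint has loss above $\Delta$ with probability at most $nL'/\Delta$. Theorem 3 bounds the expected regret by
$$43\sqrt{T\Delta}+TnL'/\Delta\le61T/\sqrt{nb}+n^2L'.$$
Let $L'\downarrow L$. If $L=o(T)$, letting $n$ grow sufficiently slowly gives regret $o(T)$. ∎

### F.2 Proof for Theorem 8

**Part (a).** Let $\Gamma$ consist of $0$ and the nonnegative breakpoints of the functions $u\mapsto\max_a(r_{ja}-uc_{ja})$. Choose $\gamma\in(0,1]$ so that its points are at least $\gamma$ apart. With $V=T$, the normalization in Appendix C multiplies prices by $b$. Take $\delta=b\gamma/3$.

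The dual objective is piecewise linear, so we may choose $\mu\in b\Gamma$. Then $\mu<\delta$ implies $\mu=0$. Each tracking price $u\ne\mu$ lies in the interior of an interval that contains $\mu$ and on which every $g_s$ is affine. The supporting line of $g_s$ at $u$ therefore also touches it at $\mu$, which means that $D_s(u)=0$.

The term $5\delta$ thus disappears from the proof of Theorem 3. Subdividing steps as in Appendix C.2 gives $\mathrm{Reg}\le276\,\mathrm{Reg}_2/(b\gamma)$.

**Part (b).** In the spirit of Vera and Banerjee (2021), we take only actions that the hindsight solution can accommodate. Let $Q_j$ be the total volume of segment $j$. The hindsight problem is
$$\max\Big\{r^\top x:\ \sum_ax_{ja}=Q_j\ \forall j,\quad\sum_{j,a}c_{ja}x_{ja}+s=B\mathbf 1,\quad x,s\ge0\Big\}.$$
Extend $r$ by zeros on the slack coordinates. A *circuit* is a nonzero kernel vector of the constraint matrix with minimal support. There are finitely many up to scaling, and each has a nonzero coordinate at some non-null action. So outside finitely many hyperplanes of rewards, every circuit $v$ has $r^\top v\ne0$. Put $H=\max_v\|v\|_1/|r^\top v|$.

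Every kernel vector is a sum of circuits whose nonzero coordinates agree with it in sign (Rockafellar, 1969). Apply this to the difference between a feasible solution $(x,s)$ and an optimal solution $(x^*,s^*)$. Adding any one of these circuits to the optimum preserves feasibility, so each has $r^\top v<0$. Hence
$$\|x-x^*\|_1\le H\,r^\top(x^*-x).\tag{13}$$
In particular, the optimum $x^*(\sigma)$ is unique.

Fix $\rho>\mathrm{Reg}_K$. For a given prefix, define the quota
$$\lambda_{ja}=H\rho+\inf\{x^*_{ja}(\sigma):\sigma\in\mathcal C\text{ extends the prefix}\}.$$
Any $K$ extensions $\sigma_1,\dots,\sigma_K$ admit a common policy with regret at most $\rho$. By (13), during the prefix this policy assigns volume at most $x^*_{ja}(\sigma_a)+H\rho$ to action $a$ of segment $j$. Sum over $a$ and take the infima separately. The volume of segment $j$ seen so far is then at most $\sum_a\lambda_{ja}$.

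Quotas never decrease as the prefix grows. We can therefore assign each arriving volume to actions without ever exceeding a quota. The final allocation satisfies $x_{ja}\le x^*_{ja}+H\rho$. Its segment totals equal those of $x^*$, so
$$\sum_{j,a}(x^*_{ja}-x_{ja})^+=\sum_{j,a}(x_{ja}-x^*_{ja})^+\le z:=mKH\rho.$$
It earns at least $\mathrm{OPT}-z$ and consumes at most $B+z$ of each resource. Scaling and letting $\rho\downarrow\mathrm{Reg}_K$ gives $\mathrm{Reg}\le(2mKH/b)\,\mathrm{Reg}_K$. ∎
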